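# Boundedness for Unions of Conjunctive Regular Path Queries over Sparse Languages and Stars of Letter Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A query is bounded if it is equivalent to a union of conjunctive queries. Figueira, Krishna, Mishra and Padmanabha proved that boundedness is $\Pi^p_2$-complete for unions of conjunctive regular path queries (UCRPQs) whose atoms are succinct star-free expressions or stars of a single word.

We extend this to all queries whose atoms denote sparse languages, that is, languages of polynomial growth. Each atom may use either inverse letters or compressed transition labels. Sparseness cannot be relaxed unless $\Pi^p_2=\mathsf{PSpace}$: star-free atoms together with any one non-sparse regular language make the problem PSpace-hard.

We also solve the problem left open by these authors. With the alphabet as part of the input, boundedness is ExpSpace-complete for UCRPQs built from succinct star-free expressions and stars of finite sets of letters or words. If the atoms are only sets of letters and their stars, it is coNExpTime-complete, although containment for this class is ExpSpace-complete.

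## 1 Introduction

Conjunctive regular path queries (CRPQs) search a graph for a pattern whose edges stand for paths with labels in given regular languages. They underlie the navigational features of graph query languages, and their static analysis goes back to the work on containment in [FLS98, CGLV00]. The *boundedness problem* asks whether the recursion in a query can be eliminated, so that the query becomes a union of conjunctive queries (UCQ).

Barceló, Figueira and Romero [BFR19] showed that boundedness is ExpSpace-complete, also with unions (UCRPQs) and two-way navigation (UC2RPQs). They obtained lower complexities by restricting the shape of the query.

One can instead restrict the regular expressions, since those found in query logs are mostly very simple. If stars apply only to single letters, suitable fragments have $\Pi^p_2$ algorithms for containment [FGK+20], semantic tree-width [FM25] and minimization [FMR25]. For boundedness, the strongest result of this kind that we know is due to Figueira, Krishna, Mishra and Padmanabha [FKMP24]. They prove $\Pi^p_2$-completeness when every atom is either star-free, with binary exponents on words allowed, or of the form $w^*$ for a word $w$.

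They leave open the case of stars such as $(a+b+c)^*$, which they expect to behave as for containment, where the complexity is ExpSpace. This case is common in practice. Sets of letters and their stars account for about 99% of the path queries in the Wikidata logs tabulated in [FGK+20, Table 1].

**Contributions.** We show that the $\Pi^p_2$ bound of [FKMP24] holds whenever the atoms denote *sparse* languages. An atom may be an ordinary automaton with inverse letters, or a one-way automaton with grammar-compressed labels. Examples are $a^*b^*+b^*c^*$, $(aa+aaa)^*$, $(ab^-)^*$, and $(a^nb)^*$ with $n$ in binary. One-way sparse queries can be translated into the class of [FKMP24], but the direct translation is exponential. Conversely, any single non-sparse language gives PSpace-hardness in the presence of unions and star-free atoms.

We then settle the open problem, for alphabets that are part of the input. With star-free atoms, stars of letter sets make boundedness ExpSpace-complete, even without unions. When the non-recursive atoms are just letters or sets of letters, the analogy with containment breaks down, and boundedness of UCRPQs is coNExpTime-complete.

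All our upper bounds come from severing the long paths of a canonical database at places where they can be pumped, and testing whether the query still holds. This builds on the pumping of succinctly represented canonical databases in [FGK+20, Theorem 13] and [FKMP24]. Other borrowed ideas are credited where they are used.

**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 collects facts on sparse automata. Sections 5 and 6 prove the upper bound for sparse queries and its optimality. Sections 7 and 8 treat stars of letter sets, and Section 9 concludes.

## 2 Preliminaries

A *graph database* is a finite directed graph with edges labelled in a finite alphabet $\mathbb A$. The alphabet is part of the input. Let $\mathbb A^\pm=\mathbb A\cup\{a^-:a\in\mathbb A\}$. A path reads $a$ when it follows an $a$-edge and $a^-$ when it traverses one backwards. It is *directed* if it reads no inverse letter.

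A *C2RPQ* is an existentially quantified conjunction of *atoms* $x\xrightarrow{L}y$, with $L$ regular over $\mathbb A^\pm$. A *UC2RPQ* is a finite union of C2RPQs. Without inverse letters we speak of *CRPQs* and *UCRPQs*. Queries are Boolean (see Section 9 for free variables). Throughout, $|q|$ is the size of the query $q$, $k$ its number of variables and $m$ its number of atoms.

A *match* of $q$ in $G$ maps the variables of one disjunct to vertices, and gives for each atom a *witness*: a path between the images of its variables, with label in its language. We write $G\models q$ if there is a match. In a *$K$-match*, all witnesses have length at most $K$. Graph homomorphisms preserve $K$-matches.

**Expansions.** An *expansion* of $q$ is a graph obtained from one disjunct by replacing each atom with a fresh path labelled by a word of its language. The empty word identifies the two endpoints. Let $q^{\le K}$ be the UCQ formed by the expansions whose words have length at most $K$.

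**Proposition 1** ([BFR19, Proposition 3]). *A UC2RPQ $q$ is bounded if and only if, for some $K$, every expansion of $q$ has a $K$-match of $q$. For such a $K$, we have $q\equiv q^{\le K}$.*

**Encodings.** A *straight-line program* (SLP) is an acyclic context-free grammar with one rule per nonterminal. It generates one word, of at most exponential length. SLPs for concatenations, powers, factors and the label of the reversed path can be computed in polynomial time, with numbers in binary.

A *compressed automaton* is an NFA whose transitions are labelled by SLPs. It unfolds into an ordinary NFA without $\varepsilon$-transitions. We fix a bound $S=2^{O(|q|)}$ on the total number of states and transitions of the unfolded automata of $q$.

**Observation 2.**

1. *If $G\models q$ and each connected component of $G$ has at most $N$ vertices, then $G$ has an $SN$-match.*
2. *Suppose that an expansion has a $K$-match, and that the path of some atom has a subpath labelled $e^n$, where $e\ne\varepsilon$ and $n>mK+2k$. Then the match survives the deletion of the edges and inner vertices of one of these copies of $e$.*

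For the first item, a shortest accepting run between two vertices repeats no pair (vertex, state). For the second, some copy contains neither an edge of a witness nor the image of a variable.

**Tilings.** Given a finite set $T$ of tiles and relations $H,V\subseteq T^2$, a *tiling* of a rectangle places tiles so that horizontal neighbours are in $H$ and vertical neighbours are in $V$. The standard encoding of Turing machines [vEB97] shows that the existence of a tiling is:

- **(T1)** PSpace-hard for infinite height and an explicitly given first row;
- **(T2)** ExpSpace-hard for infinite height, width $2^n$ and a given first tile $\theta_0$;
- **(T3)** NExpTime-hard for height and width $2^n$ and a given first tile $\theta_0$.

Here $n\geq1$ is in unary. For (T1) and (T2), take a deterministic space-bounded machine that loops when it accepts and blocks when it rejects.

## 3 Main Results

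We use the notation of [FKMP24, FGK+20] for classes of expressions.

- $\mathrm{SF}$ consists of the expressions built from letters and $\varepsilon$ by union and concatenation.
- $\mathrm{SSF}$ also allows subexpressions $w^n$ and $w^{\le n}$, for a word $w$ and $n$ in binary.
- $\mathbf a$ consists of the letters, and $\mathbf A$ of the nonempty sets of letters.
- $\mathbf w^*$, $\mathbf A^*$ and $\mathbf W^*$ consist of the stars of words, of sets of letters and of finite sets of words, respectively.

$\mathrm{UCRPQ}(\mathcal C_1,\mathcal C_2)$ is the class of UCRPQs with atoms from $\mathcal C_1\cup\mathcal C_2$. A concatenation of permitted expressions abbreviates a chain of atoms, and $\bullet$ denotes a fresh variable.

A language is *sparse* if it has $n^{O(1)}$ words of length at most $n$. A UC2RPQ is *sparse* if every atom has a sparse language, given either by an ordinary NFA over $\mathbb A^\pm$ or by a compressed automaton over $\mathbb A$. Both kinds may occur in one query.

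Since $w^{\le n}$ is a product of $O(\log n)$ expressions $\varepsilon+w^{n_i}$, every query of $\mathrm{UCRPQ}(\mathrm{SSF},\mathbf w^*)$ converts into a sparse query in polynomial time.

**Theorem 3.** *Boundedness for sparse UC2RPQs is $\Pi^p_2$-complete. From a sparse $q$ one can compute in polynomial time a number $K$, in binary, such that $q$ is bounded if and only if $q\equiv q^{\le K}$.*

If a bounded sparse query is given by expressions, replacing each $e^*$ by $e^{\le K}$ therefore gives an equivalent non-recursive query with binary counters. Its size is polynomial. We do not optimize the polynomial; [FKMP24] state a linear bound for their class.

**Theorem 4.** *Let $\mathcal C$ be any class of NFAs without inverse letters. Boundedness for $\mathrm{UCRPQ}(\mathrm{SSF},\mathcal C)$ is*

1. *trivial if all languages of $\mathcal C$ are finite;*
2. *$\Pi^p_2$-complete if all are sparse and at least one is infinite;*
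3. *PSpace-hard if at least one is not sparse.*

*The same holds with $\mathrm{SF}$ in place of $\mathrm{SSF}$.*

The next theorem answers the open problem of [FKMP24].

**Theorem 5.** *Boundedness is ExpSpace-complete for $\mathrm{UCRPQ}(\mathrm{SSF},\mathbf A^*)$ and for $\mathrm{UCRPQ}(\mathrm{SSF},\mathbf W^*)$. It is ExpSpace-hard already for $\mathrm{CRPQ}(\mathrm{SF},\mathbf A^*)$. The upper bound holds for all UCRPQs given by compressed automata.*

The upper bound needs its own proof, since unfolding binary exponents and then applying [BFR19] would cost an extra exponential.

**Theorem 6.** *Boundedness for $\mathrm{UCRPQ}(\mathbf A,\mathbf A^*)$ is coNExpTime-complete. It is coNExpTime-hard already for $\mathrm{UCRPQ}(\mathbf a,\mathbf A^*)$.*

In contrast, containment is ExpSpace-hard for $\mathrm{CRPQ}(\mathbf a,\mathbf A^*)$ [FGK+20, Theorem 11].

## 4 Sparse Automata and Compressed Graphs

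This section shows that sparse queries can be evaluated in NP on succinctly described graphs. We rely on a theorem of Jeż.

**Theorem 7** ([Jeż12]). *Deciding whether a given compressed automaton accepts the word of a given SLP is in NP.*

Let $\mathcal A$ be a compressed automaton with $d$ states. A *short factorization* of a word is an expression $v_1^{n_1}\cdots v_r^{n_r}$ for it, where $r\le3d$ and each $v_i$ is a nonempty prefix of the label of a sequence of at most $2d$ transitions. Each $v_i$ has an SLP of polynomial size. The next lemma is classical [GS66, SYZS92], and we prove it to obtain these bounds.

**Lemma 8.** *If $L(\mathcal A)$ is sparse, all its words have short factorizations. Otherwise $L(\mathcal A)\supseteq x\{u,v\}^*y$ for some words $x,y,u,v$ with $u\ne v$ and $|u|=|v|$.*

*Proof.* Suppose that some state on an accepting run has two cycles whose labels $z,z'$ do not commute. Then the inclusion holds with $u=zz'$ and $v=z'z$, and the language is not sparse.

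Suppose there is no such state. By repeatedly jumping to the last visit of the current state, decompose an accepting run into at most $d$ cycles and fewer than $d$ single transitions. Let $z\ne\varepsilon$ label one of the cycles. Its base state also has a cycle of at most $2d$ transitions with a label $c\neq\varepsilon$. Since $zc=cz$, the word $z$ is a prefix of a power of $c$. So $z=c^nc'$ with $c'$ a prefix of $c$.

Thus every accepted word has a short factorization. In particular, there are $O(n^{3d})$ accepted words of length at most $n$. ∎

A *compressed graph* consists of a list of *named* vertices and a list of paths between them. The paths have fresh inner vertices, and their labels are nonempty words over $\mathbb A^\pm$ given by SLPs.

**Lemma 9.** *Deciding $G\models q$, for a compressed graph $G$ and a sparse UC2RPQ $q$, is in NP.*

*Proof.* Guess a disjunct and the images of its variables, with positions written in binary. Subdivide the paths so that these images are named. It remains to verify each atom.

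*Ordinary NFA over $\mathbb A^\pm$.* For a path labelled $z$, let $R_z$ be the relation on pairs (endpoint, state) given by the runs that stay within the path. We obtain $R_{zz'}$ from $R_z$ and $R_{z'}$ by a transitive closure over three copies of the state set. Hence these relations can be computed along the SLPs in polynomial time. One more transitive closure, over pairs (named vertex, state), decides the atom.

*Compressed automaton over $\mathbb A$.* A directed path between named vertices consists of complete traversals of listed paths whose edges all point the same way. These listed paths form a compressed automaton, with the images of the two variables as initial and final state. A shortest witness has exponential length, so by Lemma 8 its label has an SLP of polynomial size. Guess this SLP and apply Theorem 7 to both automata. ∎

## 5 Upper Bound for Sparse Queries

Fix a sparse query $q$, and put
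$$C=(S+1)^{2|q|m},\qquad D=(2k+1)(C+2).$$
We derive Theorem 3 from two lemmas. The first says that $q$ never needs more than $D$ periods of a periodic dead end.

**Lemma 10.** *Let $G$ be a graph and $e$ a nonempty word over $\mathbb A^\pm$. Let $G_n$ be $G$ with a fresh path labelled $e^n$, attached by its first vertex to a fixed vertex of $G$. If $G_n\models q$ for some $n$, then $G_D\models q$.*

A *factored expansion* is an expansion together with a short factorization of the word of each atom. A factor $v^n$ is *long* if $n\ge2D$. The *cut* of a factored expansion replaces the path of each long factor $v^n$ by two disjoint dead ends labelled $v^D$. One starts at the first vertex of the path, and the other ends at its last vertex.

A cut maps homomorphically to its expansion. It has at most $N$ vertices, for a number $N=2^{|q|^{O(1)}}$ computable in polynomial time.

**Lemma 11.** *The query $q$ is bounded if and only if every cut satisfies $q$. In that case $q\equiv q^{\le SN}$.*

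*Proof of Theorem 3.* Take $K=SN$. Hardness is known from [FKMP24], and also follows from Lemma 12 below.

Consider a factor $v^n$ with $n\ge2D+S$. An accepting run of the unfolded automaton repeats a state among the first $S+1$ boundaries of copies of $v$. So we can remove between $1$ and $S$ copies without leaving the language or changing the cut. Hence every cut arises from exponents below $2D+S$.

To certify unboundedness, guess a disjunct and short factorizations with such exponents. Verify by Theorem 7 that the words belong to their languages. The cut is a compressed graph of polynomial size, so by Lemma 9 one NP oracle call checks that it fails $q$. Thus unboundedness is in $\Sigma^p_2$. ∎

### 5.1 Proof of Lemma 10

We use the classical method of crossing sequences. Let $n$ be least with $G_n\models q$. If $n\le D$ we are done, so suppose $n>D$. Fix a match, with a shortest accepting run for each atom.

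Let $f_i$ be the first edge of the $i$-th copy of $e$. It is a bridge, so a directed witness traverses it at most once. A two-way run repeats no pair (vertex, state), so it traverses $f_i$ at most $2|q|$ times. The *signature* of $f_i$ lists, for each atom, the sequence of transitions used on $f_i$. There are at most $C$ signatures. The letter of a transition determines the direction of the traversal.

At most $2k$ copies of $e$ contain the image of a variable. Hence some $C+1$ consecutive copies contain none. Among them, choose $i<j$ such that $f_i$ and $f_j$ have the same signature. Call the part of $G_n$ before $f_i$, including $G$, the *near side*, and the part after $f_j$ the *far side*. All variables lie on these two sides. Joining the sides by a single copy $f$ of $f_i$ gives $G_{n-(j-i)}$.

Consider a run that uses transitions $t_1,\dots,t_r$ on $f_i$, and hence on $f_j$. Each of the two edges divides it into $r+1$ pieces. The crossing directions agree, so for each index either that piece of the first division is on the near side, or that piece of the second division is on the far side. Join these pieces by using $t_1,\dots,t_r$ on $f$. The result is an accepting run with the same endpoints.

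Thus $G_{n-(j-i)}\models q$, contradicting the choice of $n$. ∎

### 5.2 Proof of Lemma 11

Suppose every cut satisfies $q$. Every expansion can be factored, by Lemma 8. Its cut has an $SN$-match by Observation 2, and therefore so does the expansion. Proposition 1 applies.

Conversely, suppose every expansion has a $K$-match, and take a factored expansion. Since $2D\ge S$, the accepting runs repeat a state at two copy boundaries inside each long factor. We can therefore raise all long exponents above $mK+2k$ and still have an expansion.

By Observation 2, a $K$-match in this expansion survives the deletion of one copy of $v$ from each long factor $v^n$. The remaining graph differs from the cut only in the number of periods in each dead end. Apply Lemma 10 to the dead ends one at a time, reading each from its attached end. This shows that the cut satisfies $q$. ∎

## 6 Lower Bounds for Arbitrary Languages

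The first item of Theorem 4 is immediate, and the upper bound in the second is Theorem 3. The two lemmas below complete the proof.

For a regular language $L\subseteq\Sigma^*$ and fresh letters $s,t$, let
$$U_L=\exists z,z'\ \big(z\xrightarrow{s}z\ \wedge\ z\xrightarrow{L}z'\ \wedge\ z'\xrightarrow{t}z'\big).$$
In an expansion of $U_L$, every match of $U_L$ uses the whole path as its witness for $L$.

**Lemma 12.** *If $L$ is infinite, boundedness for $\mathrm{UCRPQ}(\mathrm{SF},\{L\})$ is $\Pi^p_2$-hard.*

*Proof.* Containment of a Boolean $q_1\in\mathrm{CRPQ}(\mathbf A)$ in a Boolean $q_2\in\mathrm{CRPQ}(\mathbf a)$ is $\Pi^p_2$-hard [FGK+20, Theorem 3]. Rename their letters and variables apart from those of $U_L$, and let $q=(q_1\wedge U_L)\vee q_2$.

If $q_1\subseteq q_2$, then $q\equiv q_2$ is bounded. Otherwise some expansion of $q_1$ fails $q_2$. Its disjoint unions with longer and longer expansions of $U_L$ show that $q$ is unbounded. ∎

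**Lemma 13.** *If $L$ is not sparse, boundedness for $\mathrm{UCRPQ}(\mathrm{SF},\{L\})$ is PSpace-hard.*

*Proof.* We reduce (T1) to unboundedness. End each row with a new tile that is horizontally compatible with every tile and vertically only with itself. If $N$ is the new width, a tiling is an infinite sequence $\theta_0\theta_1\cdots$ that starts with the given row and has $(\theta_i,\theta_{i+1})\in H$ and $(\theta_i,\theta_{i+N})\in V$ for all $i$.

*Coding the tiles.* Take $x,u,v,y$ from Lemma 8. Identify $T$ with $\{1,\dots,r-1\}$, and put
$$p=u^rv^r,\qquad c(\theta)=ppp\,u^\theta v^{2r-\theta}.$$
By [LS62], an equation $u^i v^j=z^l$ with $i,j,l\ge2$ forces $u$ and $v$ to commute. Hence $p$ is primitive, and it occurs in $pp$ only as a prefix and as a suffix.

We claim that in a concatenation of code words, a code word occurs only at code boundaries. Divide the concatenation into blocks of length $|p|$. An occurrence of $ppp$ that is not aligned with the blocks covers two consecutive blocks. One of them equals $p$, contradicting primitivity. So an occurrence of $c(\theta)$ is aligned with the blocks. Its fourth block differs from $p$, and hence ends a code word. This proves the claim.

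*The query.* Let $w_0=x\,c(\theta_0)\cdots c(\theta_{N-1})$, and let $F$ be the union of:

- $s\,(\Sigma^{|w_0|}\setminus\{w_0\})$;
- $\Sigma^{|x|}\,c(T)\,(\Sigma^{4|p|}\setminus c(T))$;
- $\Sigma^{|x|}\,c(\theta)\,c(\theta')$ for $(\theta,\theta')\notin H$;
- $\Sigma^{|x|}\,c(\theta)\,c(T)^{N-1}c(\theta')$ for $(\theta,\theta')\notin V$.

Each set difference is a sum over the shortest prefixes that deviate from all excluded words, padded with copies of $\Sigma$. So $F$ has an SF expression of polynomial size. By the claim, for $w\in\Sigma^\omega$ the word $sw$ has no factor in $F$ exactly when $w$ is $x$ followed by the code of a tiling. Let
$$q=U_L\ \vee\ \big(\bullet\xrightarrow{F\,\Sigma^{|y|}}\bullet\big).$$

Suppose there is no tiling. By König's lemma there is an $\ell$ such that every word in $s\Sigma^\ell$ has a factor in $F\Sigma^{|y|}$. All but finitely many expansions of $q$ then satisfy the star-free second disjunct, so $q$ is bounded.

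Suppose there is a tiling. Expand $U_L$ by the words $x\,c(\theta_0)\cdots c(\theta_i)\,y$. In a match of the second disjunct, the factor from $F$ would end before $y$ begins, which is impossible. So only $U_L$ matches these expansions, and $q$ is unbounded. ∎

## 7 Stars of Letter Sets: Upper Bounds

In this section $q$ has no inverse letters. Long words need no longer be periodic, so we use a finite semigroup to find places at which to sever them.

A simple directed path in a graph is *loose* if its vertices, except possibly one end, have no incident edges outside the path. An equivalence $\approx$ on $\mathbb A^+$ with finitely many classes is *adequate* for $q$ if:

- it is a congruence for concatenation;
- equivalent words belong to the same atom languages;
- in any graph, replacing a loose path by one with an equivalent label preserves satisfaction of $q$.

A *splitting* of a word is a factorization $x_0\cdots x_r$ into *pieces*, nonempty if $r\geq1$, such that for each $1\le i\le r$ some nonempty word $e_i$ satisfies
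$$x_{i-1}e_i\approx x_{i-1}\qquad\text{and}\qquad e_ix_i\approx x_i.\tag{1}$$

A *split expansion* is obtained from an expansion by choosing a splitting of each atom's word and disconnecting its path between consecutive pieces. Thus $x_0$ stays attached to the source, $x_r$ stays attached to the target, and the other pieces become isolated paths. For $r=0$ the path is unchanged.

**Lemma 14.** *Let $\approx$ be adequate, with $\mu$ classes. The following are equivalent:*

1. *$q$ is bounded;*
2. *every split expansion satisfies $q$;*
3. *every split expansion with pieces of length at most $2\mu^2+4$ satisfies $q$.*

**Lemma 15.** *If $q$ is given by compressed automata, nonempty words can be assigned* types *of exponential size such that equality of types is adequate. The following take exponential time:*

- *computing the type of a letter, or that of $uv$ from those of $u$ and $v$;*
- *deciding membership in an atom language from the type;*
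- *deciding whether a connected component of a disjunct holds in a graph made of polynomially many internally disjoint directed paths, given the types of their labels.*

**Lemma 16.** *Every $q\in\mathrm{UCRPQ}(\mathbf A,\mathbf A^*)$ has an adequate equivalence with $2^{|q|^{O(1)}}$ classes. It can be tested in time exponential in $|q|$ and polynomial in the lengths of the words.*

*Proof of the upper bound in Theorem 5.* We guess a split expansion that fails $q$. The pieces and the words $e_i$ are guessed letter by letter, and only types are stored. For each atom we keep the types of the first piece, of the last two pieces, of the current $e_i$, and of the product of all pieces so far. This suffices to check (1) and membership in the atom language. We also record which connected components of disjuncts hold on some isolated piece.

At the end, we check that each disjunct has a component that is not recorded and fails in the rest of the graph. By Lemmas 14 and 15, this decides unboundedness in nondeterministic exponential space. Savitch's theorem completes the proof. ∎

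*Proof of the upper bound in Theorem 6.* Use the equivalence of Lemma 16. If $q$ is unbounded, some split expansion with pieces of length at most $2\mu^2+4$ fails $q$.

If $e_i\approx e_j$ for some $i<j$ within one atom, delete the pieces $x_i,\dots,x_{j-1}$. The atom is a star $A^*$, so the shorter word is still in its language. Condition (1) still holds. Only isolated paths have disappeared, so $q$ still fails. We may therefore assume $r\le\mu$ for every atom. We may also assume $|e_i|\le\mu$, since the nonempty prefixes of a shortest word in a class are pairwise inequivalent.

The split expansion and the words $e_i$ now form a certificate of exponential size. We check (1) and membership in the atom languages, and evaluate $q$ by trying all images of its variables. This takes exponential time. ∎

### 7.1 Proof of Lemma 14

$(1\Rightarrow2)$ Suppose every expansion has a $K$-match. Given a split expansion, take $n>mK+2k$ and replace each word $x_0\cdots x_r$ by the equivalent word $x_0e_1^nx_1\cdots e_r^nx_r$. This gives an expansion of $q$.

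By Observation 2, it still satisfies $q$ after we delete one copy of $e_i$ from each $e_i^n$. The deletions leave loose paths with labels of the form $x_0e_1^b$, $e_i^ax_ie_{i+1}^b$ and $e_r^ax_r$. By (1), these are equivalent to the corresponding pieces. Replacing them one at a time gives the split expansion, which therefore satisfies $q$.

$(2\Rightarrow3)$ is immediate.

$(3\Rightarrow1)$ A word $z$ of length $\mu^2+2$ has $\mu^2+1$ factorizations into two nonempty words. Two of them give the same pair of classes. Thus $z=z'ez''$ with $e\ne\varepsilon$, $z'e\approx z'$ and $ez''\approx z''$. The boundary between $z'$ and $ez''$ satisfies (1). By congruence, it still does if the left part is extended to the left and the right part to the right.

Divide each word of an expansion into blocks of length $\mu^2+2$ and a shorter remainder, and split once inside each block. The pieces have length at most $2\mu^2+4$, so the split expansion satisfies $q$. Its connected components have $O(|q|\mu^2)$ vertices, and it maps homomorphically to the expansion. By Observation 2, every expansion has an $O(S|q|\mu^2)$-match. ∎

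### 7.2 Proof of Lemma 15

We summarize partial runs, in the spirit of the containment algorithms of [FLS98, CGLV00]. Let $Q$ be the set of states of the unfolded automata. A *profile* is a sequence $(R_0,\dots,R_j)$ with $j\le k$, where each $R_i\subseteq Q^2$ has at most $2m$ elements. A word *has* this profile if it is a product $w_0\cdots w_j$ of nonempty words such that, for all $i$ and $(p,p')\in R_i$, there is a run from $p$ to $p'$ on $w_i$.

The *type* of a word is the set of its profiles. There are exponentially many profiles. Those of the form $(\{(p,p')\})$ determine which states the word connects, and hence its membership in the atom languages.

In a factorization of $uv$, the boundary between $u$ and $v$ lies either between two factors or inside some $w_i$. In the first case the profile is a profile of $u$ followed by one of $v$. In the second case it becomes one after we choose an intermediate state for each pair of $R_i$. Trying all possibilities computes the type of $uv$, and shows that equality of types is a congruence.

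Now consider a graph made of internally disjoint directed paths between named vertices, and a match of a disjunct or of one of its components. The images of the variables divide each path into at most $k+1$ factors. A witness consists of complete traversals of paths and at most two partial traversals, one at each end. So the partial traversals impose at most $2m$ pairs of states on each factor.

It follows that a match exists exactly when one can choose

- for each variable, a named vertex or a numbered division point of some path, and
- for each atom, its partial traversals and their states at division points and path ends,

so that two conditions hold. First, the resulting profile of each path belongs to its type. Second, complete traversals extend the partial ones to an accepting run for each atom. The second condition is a reachability question on pairs (named vertex, state), whose edges are given by the types.

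Satisfaction thus depends only on the types, which proves adequacy. For polynomially many paths, there are exponentially many choices to try. ∎

### 7.3 Proof of Lemma 16

The key fact is that matches on a line are closed under pointwise minimum and maximum. Such closure properties are familiar from constraint satisfaction [JC95]. Here they limit the number of types.

For $w=w_1\cdots w_\ell$ with $\ell\geq1$, let $\widehat w$ be the path labelled $w$ on vertices $0,\dots,\ell$, with a loop for every letter at $0$ and at $\ell$. Fix a disjunct with variable set $X$, and define
$$\tau(w)=\{(g^{-1}(0),\,X\setminus g^{-1}(\ell)):\ g\text{ is a match of the disjunct in }\widehat w\}.$$
Put $u\approx v$ if $\tau(u)=\tau(v)$ for every disjunct, $u$ and $v$ contain the same letters, and both or neither have length one. Equivalent words belong to the same atom languages.

*Congruence.* Describe a map $g:X\to\{0,\dots,\ell\}$ by the sets $Y_i=\{x:g(x)<i\}$ for $1\le i\le\ell$. The matches in $\widehat w$ correspond exactly to the sequences satisfying the following conditions.

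- **(a)** For each $i$ and each atom from $x$ to $y$ labelled $A$ or $A^*$, we have $y\in Y_i\Rightarrow x\in Y_i$. If $w_i\notin A$, we also have $x\in Y_i\Rightarrow y\in Y_i$.
- **(b)** For each $i<\ell$, we have $Y_i\subseteq Y_{i+1}$, and $x\in Y_i\Leftrightarrow y\in Y_{i+1}$ for each non-star atom $x\xrightarrow{A}y$.

Indeed, (a) says that $g(x)\le g(y)$ and that the letters in between lie in $A$. Given this, the equivalence in (b) says that $g(y)=g(x)+1$ or $g(x)=g(y)\in\{0,\ell\}$.

So $\tau(w)$ is the set of pairs $(Y_1,Y_\ell)$ of such sequences. If $R$ is the relation between $Y_i$ and $Y_{i+1}$ expressed by (b), then $\tau(uv)$ is the composition of $\tau(u)$, $R$ and $\tau(v)$. Hence $\approx$ is a congruence, and it can be tested within the stated time.

*Number of classes.* Conditions (a) and (b) are implications between single memberships. Their solutions are therefore closed under componentwise union and intersection. So is $\tau(w)$, viewed as a family of subsets of $X\sqcup X$.

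As in Birkhoff's representation of rings of sets [Bir37], such a family is determined by whether it contains $\emptyset$ and, for each element, by the least member containing it, if there is one. Its nonempty members are exactly the nonempty unions of these least members. This leaves $2^{O(|X|^2)}$ possible values of $\tau(w)$.

*Replacement.* Let $u\approx v$, and let $h$ be a match in a graph with a loose path labelled $u$. By symmetry, assume that only the first vertex of the path may have other edges. A directed path that enters the loose path cannot leave it.

Let $g(x)$ be the position of $h(x)$ on the path, or $0$ if $h(x)$ is elsewhere. Then $g$ is a match in $\widehat u$. Choose a match $g'$ in $\widehat v$ that sends the same variables to the first vertex and the same variables to the last. Keep $h(x)$ when $g(x)=0$, and otherwise send $x$ to position $g'(x)$ of the new path. Consider an atom from $x$ to $y$.

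- If $g(y)=0$, the old witness uses no edge of the path and can be kept.
- If $g(x)=|u|$, the old witness is empty, and the empty witness still works.
- Otherwise $g'(x)<|v|$ and $g'(y)>0$, so the factor of $v$ between these positions belongs to the atom language. This factor is a witness unless $h(x)$ lies off the path. In that case the atom is a star, and we prepend the part of the old witness that leads to the first vertex.

Thus the new graph satisfies $q$. ∎

## 8 Stars of Letter Sets: Lower Bounds

### 8.1 Hardness in Theorem 5

We reduce (T2) to unboundedness. The containment reduction of [FGK+20] joins its tests to both ends of a long path, which a bounded match cannot do. We instead carry bits along the path, encoding each bit by whether a variable lies just before or just after a marker.

**Encoding.** A *cell* has slots $0,\dots,7n+3$, and each letter of the alphabet $B$ is a pair (slot, content). Put $o_j=6(n-j)$ for $0\le j\le n$. The cell with column $\alpha\in[0,2^n)$ and tile $\theta$ is filled as follows.

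- Slot $o_j$ holds $1$ if $2^j$ divides $\alpha$.
- For $j<n$, slots $o_j-2$ and $o_j+2$ hold $1$ if $2^{j+1}$ divides $\alpha$.
- In all other cases, the slots up to $6n+2$ hold $0$.
- Slots $6n+3,\dots,7n+2$ hold the bits of $\alpha$, and the last slot holds $\theta$.

The set $M_j$ of *$j$-markers* consists of $(o_j,1)$ and, for $j<n$, of $(o_j-2,1)$ and $(o_j+2,1)$. Let $A_j=B\setminus M_j$.

An infinite word is *well formed* if it is a sequence of cells with columns $0,1,2,\dots$ modulo $2^n$, its first tile is $\theta_0$, and each row satisfies $H$. Let $s$ be a fresh letter. There is an SF expression $F\subseteq(\varepsilon+s)B^+$ of polynomial size such that $w$ is well formed exactly when $sw$ has no factor in $F$. It is a sum of products of letter sets, describing:

- a first letter outside slot $0$, or a wrong succession of slots;
- a nonzero column bit or a wrong tile in the first cell;
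- a slot up to $6n+2$ that holds $1$ although it is unused or one of the relevant low bits is $1$, or a marker slot that holds $0$ although all these bits are $0$;
- a column bit that stays the same in the next cell although all lower bits are $1$, or changes although some lower bit is $0$;
- two consecutive tiles violating $H$, where slot $0$ of the second cell holds $0$.

**Detecting vertical errors.** View a well-formed word as a path on $0,1,2,\dots$, and say that a vertex *sits on* the letter of its outgoing edge. A *bundle* consists of a *pointer* variable $z$ and *wire* variables $p_i$, for $i\in\{0,\dots,n-1\}\sqcup T$, with atoms $z\xrightarrow{\varepsilon+B}p_i$. In a match, its *value* is the vector of bits $p_i-z$. We link a bundle $(z,(p_i))$ to a bundle $(z',(p'_i))$ in two ways.

A *step* has atoms labelled $B^4+B^8$ from $z$ to $z'$ and from each $p_i$ to $p_i'$. By parity, it holds exactly when $z'-z\in\{4,8\}$ and the two values agree.

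A *$j$-hop* has the atoms
$$z\xrightarrow{M_jA_j^*}z'\xrightarrow{M_j}\bullet\qquad\text{and}\qquad p_i\xrightarrow{A_j^*M_jA_j^*}p_i'\quad\text{for all }i.$$
The first chain says that $z$ and $z'$ sit on consecutive $j$-markers. If wire $i$ has bits $b$ and $b'$ in the two bundles, then $1-b+b'$ such markers lie between $p_i$ and $p'_i$. So the remaining atoms hold exactly when the values agree.

The pattern $P$ has two bundles linked by an $n$-hop. From each of them starts a chain of further bundles, linked by a step and then a $j$-hop, for $j=n-1,\dots,0$ in turn.

The first two pointers lie at the starts of consecutive rows. Suppose a pointer is on slot $o_{j+1}$ of a column $\alpha$ divisible by $2^{j+1}$. A step takes it to slot $o_j-2$ or $o_j+2$ of the same cell, and both hold $j$-markers. The $j$-hop then takes it to slot $o_j$ of column $\alpha$ or $\alpha+2^j$, respectively. By induction, the two final pointers lie on slot $6n$ of two arbitrary cells in consecutive rows. The final bundles share an arbitrary value.

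We finish $P$ with tests on the final wires. Let $K_0,K_1$ be sets of letters of a slot $6n+d$, where $d\geq3$. For a wire $p$ carrying bit $b$, the atom
$$p\xrightarrow{B^dK_0+B^{d-1}K_1}\bullet$$
says that this slot of the cell holds a letter of $K_b$. We use such atoms to require the following.

- In both cells, wire $i<n$ equals bit $i$ of the column.
- In the earlier cell, if wire $\theta$ carries $0$, then the tile is not $\theta$.
- In the later cell, if wire $\theta$ carries $1$, then the tile $\theta'$ satisfies $(\theta,\theta')\notin V$.

These tests force equal columns and a violation of $V$. Conversely, a violation $(\theta,\theta')$ passes them when $\theta$ is the only tile wire carrying $1$. So a well-formed word satisfies $P$ exactly when it violates $V$.

**The query.** To avoid unions, we adapt the device of [CGLV00] of offering an error expression as an alternative in the atoms. Write $P$ with SF atoms and star atoms. Obtain $q$ from it by the following changes.

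- Add a variable $r$, the atom $r\xrightarrow{s}r$, and an atom $r\xrightarrow{B^*}x$ for each variable $x$ of $P$.
- Replace each SF atom $x\xrightarrow{E}y$ of $P$ by $x\xrightarrow{EB+F}y'$ and $y\xrightarrow{B+F}y'$, with $y'$ fresh.

Then $q\in\mathrm{CRPQ}(\mathrm{SF},\mathbf A^*)$, and it has polynomial size. For a finite or infinite word $w$, let $G_w$ be the path labelled $w$ with an $s$-loop at its start.

**Claim 17.** *For $w\in B^\omega$, we have $G_w\not\models q$ if and only if $w$ encodes a tiling.*

*Proof.* If $w$ is not well formed, some path of $G_w$ has its label in $F$. Send $r$ to $0$, all variables of $P$ to the start of this path, and all variables $y'$ to its end. This is a match.

If $w$ is well formed, no path has its label in $F$. The two atoms replacing $x\xrightarrow{E}y$ then say that $y'=y+1$ and $x\xrightarrow{E}y$. So $q$ holds exactly when $P$ does. ∎

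Suppose there is no tiling. Matches are finite, so by König's lemma there is an $\ell$ with $G_u\models q$ for all $u\in B^\ell$. If an expansion gives some star atom a word of length at least $\ell$, then it has a $B$-labelled path of length $\ell$ from $r$. It thus contains a homomorphic image of some such $G_u$, and has an $S(\ell+1)$-match. Only finitely many other expansions exist, so $q$ is bounded.

Suppose $w$ encodes a tiling, and fix $K$. Expand every atom $r\xrightarrow{B^*}x$ by the prefix of $w$ of length $2K+1$, and use $s$ only in the loop at $r$. A $K$-match must fix $r$, and it stays within directed distance $2K$ of $r$. That part of the expansion maps homomorphically to $G_w$, contradicting Claim 17. So $q$ is unbounded. ∎

### 8.2 Hardness in Theorem 6

We reduce (T3) to unboundedness. The relevant words now have exponential length, so tests may use both ends of the path. We switch tests off by routing them through an auxiliary edge, following the idea of [FGK+20, Theorem 11].

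Let $B=\{\#\}\cup\{0_i,1_i:1\le i\le2n\}\cup T$, and let $s,t,j,d$ be fresh letters. Put $C=B\setminus\{\#\}$, $B_s=B\cup\{s\}$ and $B_t=B\cup\{t\}$. For a bit $b$, write $\bar b=1-b$.

A *cell* consists of $\#$, then $2n$ indexed address bits with the least significant first, then a tile. The low $n$ bits give the column and the high $n$ bits give the row. A tiling is encoded by its $4^n$ cells in order of address. The query $q$ is the union of the following disjuncts.

**The generator.** It has the atoms
$$x\xrightarrow{B^*}y\xrightarrow{t}g,\quad g\xrightarrow{a}g'\ (a\in B),\quad g'\xrightarrow{s}x,\quad y\xrightarrow{j}g\xrightarrow{j}y,\quad z\xrightarrow{dd^*}z.$$
Let $G_w$ now denote the component of $x$ in an expansion where $B^*$ is replaced by $w$.

**Local errors.** There is a disjunct $\bullet\xrightarrow{E}\bullet$ for each expression $E$ below, where $b$ ranges over bits and $i$ over $1,\dots,2n$.

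- **(E1)** $aa'$, for $a,a'\in B$ that cannot be consecutive in a sequence of cells.
- **(E2)** $\#1_1\cdots1_{i-1}b_iC^*\#C^*b_i$; $\ 0_lC^*b_iC^*\#C^*\bar b_i$ for $l<i$; and $1_1\cdots1_{2n}\theta\#$ for $\theta\in T$.
- **(E3)** $sa$ for $a\in C\cup\{t\}$; $\ at$ for $a\in B\setminus T$; $\ s\#C^*1_i$; $\ s\#C^*\theta$ for $\theta\ne\theta_0$; and $0_iC^*t$.
- **(E4)** $0_lC^*\theta\#C^*\theta'$, for $l\le n$ and $(\theta,\theta')\notin H$.
- **(E5)** $tB^*t$ and $sB^*s$.

No expression of (E5) matches in $G_w$. The other expressions describe words of length at least two, with $s$ only as first letter and $t$ only as last. They cannot use an edge from $g$ to $g'$, so they match in $G_w$ exactly when they match a factor of $swt$. Thus $G_w$ has no local error exactly when $w$ lists $4^n$ cells in order, starts with tile $\theta_0$, and respects $H$.

**Vertical errors.** There is one disjunct for each $(\theta,\theta')\notin V$ and each bit $c$. It contains the chain
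$$u\xrightarrow{\#C^*c_{n+1}C^*\theta}u'\xrightarrow{(B\setminus\{\bar c_{n+1}\})^*(B\setminus\{c_{n+1}\})^*}v\xrightarrow{\#C^*\bar c_{n+1}C^*\theta'}v'.$$
Suppose $G_w$ has no local error. Bit $n+1$ is the parity of the row. So the chain selects a cell $[u,u']$ with tile $\theta$ in a row of parity $c$, and a cell $[v,v']$ with tile $\theta'$ in the next row.

For each $i\le n$ and each bit $b$, the disjunct also has fresh variables $p,p',o$ and the atoms
$$u\xrightarrow{B_t^*}p\xrightarrow{b_iB_s^*}u',\qquad v\xrightarrow{B_t^*}p'\xrightarrow{\bar b_iB_s^*}v',\qquad p\xrightarrow{B_t^*j}o\xleftarrow{B_t^*}p'.$$
The first chain holds exactly when $p=g$ or $p$ sits on a letter $b_i$ of the first cell. The second holds exactly when $p'=g$ or $p'$ sits on a letter $\bar b_i$ of the second cell.

The last pair of atoms excludes precisely the case $p=p'=g$. If $p\ne g$, take $o=g$. If $p=g$, then $o$ must be $y$, which $p'$ reaches by $B_t^*$ exactly when $p'\neq g$.

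So these atoms say that bit $i$ is $b$ in the first cell or $\bar b$ in the second. Taken over all $i$ and $b$, they say that the columns agree. Altogether, $G_w$ satisfies no error disjunct if and only if $w$ encodes a tiling.

**Correctness.** The query belongs to $\mathrm{UCRPQ}(\mathbf a,\mathbf A^*)$ and has polynomial size.

If $w$ encodes a tiling, consider $G_w$ together with an arbitrarily long $d$-cycle. Only the generator matches this expansion, and it must traverse the whole cycle. So $q$ is unbounded.

Suppose there is no tiling, and put $\ell=(4^n+2)(2n+2)$. A word over $B$ that avoids (E1) and (E2) has at most $4^n$ complete cells, so it is shorter than $\ell$. A word of length $2\ell$ over $B_t$ has either a factor in $B^\ell$ or two occurrences of $t$, so it contains a local error. The same holds for $B_s$.

Every star other than $d^*$ is over a subset of $B_t$ or of $B_s$. An expansion that gives such a star a word of length at least $2\ell$ therefore has a $2\ell$-match. Every other expansion of an error disjunct has a $2\ell$-match given by the identity. Every other expansion of the generator contains some $G_w$ with $|w|<2\ell$. This graph satisfies an error disjunct, so it has an $S(2\ell+2)$-match by Observation 2. Hence $q$ is bounded. ∎

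## 9 Conclusion

In the presence of unions and star-free atoms, and unless $\Pi^p_2=\mathsf{PSpace}$, a class of regular languages keeps boundedness in $\Pi^p_2$ exactly when all its languages are sparse. For stars of letter sets, the complexity depends on the non-recursive atoms. It is coNExpTime-complete for letters and letter sets, and ExpSpace-complete for star-free expressions.

**Free variables.** As noted in [FKMP24], marking each free variable by a loop with its own fresh letter reduces boundedness to the Boolean case. This reduction stays within all our classes, so the complexity results also hold with free variables.

**Restrictions in the lower bounds.** The reductions for Theorems 4 and 6 use unions, and those for Theorems 5 and 6 use alphabets that grow with the input. We do not know whether this is necessary.

**Open problem 18.** *What is the complexity of boundedness for $\mathrm{CRPQ}(\mathbf a,\mathbf A^*)$, and for $\mathrm{UCRPQ}(\mathrm{SF},\mathbf A^*)$ over a fixed alphabet?*
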